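# Approximation by narrow neural networks with unknown node functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that the weights of a multilayer perceptron network can be chosen without knowing the node functions, at no cost in width. Each position in the layer may carry its own unknown function, taken from a compact set of smooth nonlinear functions that agree at one point. The width that is optimal for a known leaky ReLU function still suffices. When all nodes share one unknown function, the target may also depend on that function, and the sharp width is then the sum of the input and output dimensions.

*Keywords:* Approximation; Neural network; Minimal width; Unknown node function

## 1. Introduction and statement of results

The aim of this note is to determine how many nodes per layer a multilayer perceptron network needs if its weights must be chosen before its node functions are known. Gripenberg [3] proved that $d+d'+2$ nodes per layer suffice for approximating all continuous functions from $\mathbb R^d$ to $\mathbb R^{d'}$, provided the node function $\sigma$ is $C^2$ near a point $\tau_*$ with $\sigma''(\tau_*)\ne0$. His weights are computed from the exact values of $\sigma(\tau_*)$, $\sigma'(\tau_*)$ and $\sigma''(\tau_*)$. If the slope is wrong by a factor $\lambda$, then a number stored through $L$ layers is wrong by the factor $\lambda^L$, and layers added to correct this error commit it again. Moreover, a network of width $k$ can be built from $k$ devices that are used repeatedly, and these devices need not be identical.

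For a known node function the bound in [3] has since been improved. Width $d+d'$ suffices for the ReLU function [4], and $d+d'+1$ suffices for continuous nonpolynomial functions that have a continuous nonzero derivative at some point [7]. Hwang [5] introduced the least integer $w(d,d')=k\ge d'$ such that every continuous function from the closed unit ball of $\mathbb R^d$ to $\mathbb R^{d'}$ is a uniform limit of functions $\pi\circ E$. Here $E$ is a smooth embedding of the ball in $\mathbb R^k$, and $\pi$ is the projection onto the last $d'$ coordinates. One has
$$d+1\le w(d,d')\le\min\{d+d',\max\{2d+1,d'\}\},$$
where the first inequality holds because a coordinate of an embedding in $\mathbb R^d$ has no interior maximum.

It is proved in [5] that $w(d,d')$ is the minimal width for leaky ReLU functions, that no smaller width suffices for any continuous increasing function, and that $w(d,d')+2$ suffices for the nonpolynomial functions just mentioned. Some values of $w$ are found in [2]. In all these results the weights depend on the node function.

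Steering a whole family of systems with one control is studied under the name of ensemble control, see e.g. [8]. We borrow from that subject the idea of approximating by polynomials in the unknown parameter. The main difficulty here is that every layer multiplies all stored numbers by an unknown factor.

**Definition 1.** (a) A *network of width $k$* is a sequence of affine maps $T_1,\dots,T_L$ in which all intermediate spaces are $\mathbb R^k$. Given node functions $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_k)$, it computes
$$N(x;\boldsymbol\sigma)=T_L\circ\boldsymbol\sigma\circ T_{L-1}\circ\dots\circ\boldsymbol\sigma\circ T_1(x),$$
where $\boldsymbol\sigma(y)=(\sigma_1(y_1),\dots,\sigma_k(y_k))$. If all $\sigma_i$ equal $\sigma$, we write $N(x;\sigma)$.

(b) A nonempty set $\Sigma\subset C(\mathbb R)$ is *admissible* if there are an open interval $I$ and a point $\tau_*\in I$ such that the restrictions to $I$ form a compact subset of $C^2(I)$, and every $\sigma\in\Sigma$ satisfies $\sigma'\neq0$ on $I$ and $\sigma''(\tau_*)\ne0$. It is *normalized* if $\sigma(\tau_*)$ is the same for all $\sigma\in\Sigma$.

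Convergence in $C^2(I)$ is locally uniform convergence of the function and two derivatives. We give $\Sigma$ the induced topology, so a continuous function on $\Sigma$ depends only on the restriction to $I$. A typical admissible set consists of all continuous $\sigma$ such that, on $I$,
$$|\sigma|\le M,\qquad 1/M\le|\sigma'|,|\sigma''|\le M,\qquad \operatorname{Lip}(\sigma'')\le M.$$
Here $M$ may be large, the signs of the derivatives are unknown, and polynomials are allowed. All norms $|\cdot|$ are Euclidean.

The first result says that not knowing the node functions costs no nodes.

**Theorem 2.** *Let $\Sigma$ be admissible and normalized, let $d,d'\ge1$, and let $k\ge w(d,d')$. For every $f\in C(\mathbb R^d;\mathbb R^{d'})$ and all $R,\varepsilon>0$ there is a network of width $k$ such that*
$$|N(x;\boldsymbol\sigma)-f(x)|\le\varepsilon\qquad\text{for all }|x|\le R\text{ and all }\boldsymbol\sigma\in\Sigma^k.$$
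*If $\Sigma$ contains an increasing function, this is false for $k<w(d,d')$.*

Thus $d+1$ nodes per layer suffice for real-valued functions. Even when $\Sigma$ has only one element, the width is smaller than those given for general node functions in [3,5,7].

It is essential that the same functions are used in every layer. Multiplying those of the last hidden layer alone by $\lambda$ multiplies $N(x)-N(x')$ by $\lambda$. For the same reason, one hidden layer of any width is insufficient when $\Sigma$ contains two distinct proportional functions.

The normalization cannot be dropped either. Take $\Sigma=\{\tanh,\tanh+10\}$ and $d'=1$, and let $s$ be the sum of the absolute values of the weights leaving the last hidden layer. The output varies by at most $2s$ with $x$, but by at least $8s$ with $\boldsymbol\sigma$.

When all nodes share one function, the network can compensate for an unknown value $\sigma(\tau_*)$. It can even compute arbitrary continuous functionals of its own node function.

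**Theorem 3.** *Let $\Sigma$ be admissible, and assume that $d\ge2$ or that $\Sigma$ is normalized. For every $F\in C(\mathbb R^d\times\Sigma;\mathbb R^{d'})$ and all $R,\varepsilon>0$ there is a network of width $d+d'$ such that*
$$|N(x;\sigma)-F(x,\sigma)|\le\varepsilon\qquad\text{for all }|x|\le R\text{ and all }\sigma\in\Sigma.$$

This width is sharp for every pair of dimensions, by the following result.

**Theorem 4.** *Let $A$ range over the $d'\times d$ matrices of operator norm at most one. Suppose that $\sigma_A(t)$ is continuous in $(A,t)$ and strictly increasing in $t$. Then every network of width less than $d+d'$ satisfies*
$$\max_{|x|\le1,\ \|A\|\le1}|N(x;\sigma_A)-Ax|\ge1.$$

For example, take distinct numbers $t_{ij}$, a small $\delta>0$, and
$$\sigma_A(t)=\tanh t+\delta\sum_{i,j}(1+A_{ij})\bigl(\tanh(t-t_{ij})-\tanh(1-t_{ij})\bigr).$$
These functions form a normalized admissible set with $\tau_*=1$. The map $A\mapsto\sigma_A$ is injective, since the translates have different complex poles. Hence $F(x,\sigma_A)=Ax$ is a permitted target in Theorem 3, and it requires width $d+d'$.

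If $d=1$ and $\Sigma$ is not normalized, Theorem 3 gives width $d'+2$ by adding a dummy variable. We do not know whether $d'+1$ suffices in that case. We give no bounds on the number of layers or the size of the weights.

## 2. Proof of Theorem 2

By changing thresholds we may assume that $\tau_*=0$. Let $P$ be the compact parameter space, which is $\Sigma^k$ in this section and $\Sigma$ in the next. The conventions and lemmas below apply in both cases.

A *map* from $\mathbb R^m$ to $\mathbb R^n$ means a continuous function $\mathbb R^m\times P\to\mathbb R^n$, and we suppress the parameter. A map is *fixed* if it does not depend on the parameter. Maps are composed for each parameter value, and limits are uniform on the product of each bounded set with $P$. A map is *approximable* if it is a limit of networks of width $k$. Maps are bounded and equicontinuous on bounded sets, so compositions and limits of approximable maps are approximable.

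A *unit* is a function in $C(P)$ without zeros. By the Weierstrass theorem, any integer power of a unit $z$ is a uniform limit of polynomials in $z$, and also of polynomials in $1/z$.

For $h\in C(P)$ put
$$Q_h(y)=y+hy_2^2e_1,$$
where $e_1$ is the first basis vector. Note that $Q_h(zy)=zQ_{zh}(y)$. Let $z$ and $\gamma$ be units, $v$ a fixed vector, and $p(t)=\sum_{j<n}\alpha_jt^j$. Applying the maps $y\mapsto z(y+\alpha_jv)$ in the order $j=0,\dots,n-1$ gives
$$y\mapsto z^n\bigl(y+p(1/z)v\bigr).\tag{1}$$
Applying the maps $zQ_{\alpha_j\gamma}$ in the same order gives
$$z^nQ_{\gamma p(z)}.\tag{2}$$

We first show that one can divide by $z$ using only operations that multiply by it.

**Lemma 5.** *Let $z$ be a unit. The map $u\mapsto u/z$ on $\mathbb R$ is a limit of compositions of maps $u\mapsto zq(u)$, where $q$ is a fixed affine function or $q(u)=u^2$.*

**Proof.** Choose $\kappa>0$ with $\kappa z^2\le1$. The map $\kappa z^2q$ is a composition of two permitted maps, and $u/z=z\kappa\cdot u/(\kappa z^2)$. Replacing $z$ by $\kappa z^2$, we may therefore assume that $1-r_0\le z\le1$, where $0<r_0<1$. Fix $r\in(r_0,1)$.

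Let $n$ be a large power of two, and put $m=n^2$, $\delta=m^{-2}$ and $s=m-n-2$. Let $p$ be the Taylor polynomial of degree $n-1$ of $z^{-3}$ at $1$, and put $\theta=z^3p(z)$. On the complex disc $|z-1|\le r$, the function $\theta-1$ tends to zero exponentially in $n$. Let $p_1$ be the Taylor polynomial of degree $s-1$ at $1$ of $\psi=z^{-n-4}\theta^m$.

We apply in turn the maps
$$u\mapsto\delta z^nu+zp(z),\qquad u\mapsto z^{m-1}u^m,\qquad u\mapsto\frac{z^su-zp_1(z)}{m\delta}.$$
By (1), the first and third are compositions of $n$ and $s$ maps with affine $q$. The second is a composition of $\log_2m$ maps with $q(u)=u^2$. The result is
$$z^{-n-3}\,\frac{(\theta+\delta z^{n+2}u)^m-\theta^m}{m\delta}+mz(\psi-p_1).$$
By the mean value theorem, the first term equals $\xi^{m-1}u/z$ with $|\xi-1|\le|\theta-1|+|u|/m^2$. It therefore tends to $u/z$. For large $n$ we have $|\psi|\le2(1-r)^{-n-4}$ on the disc. By Cauchy's estimates the second term is
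$$O\bigl(n^2(1-r)^{-n}(r_0/r)^{n^2-n}\bigr),$$
which tends to zero. ∎

One spare coordinate is enough to carry out this division on a whole vector.

**Lemma 6.** *Let $b,\gamma,\beta$ be units. Suppose that the maps $bQ_{\alpha\gamma}$, $\alpha\in\mathbb R$, on $\mathbb R^{m+1}$ and the map $u\mapsto\beta u$ on $\mathbb R^m$ are approximable. Then $u\mapsto u/\beta$ on $\mathbb R^m$ is approximable.*

**Proof.** Start with $(0,s,u_2,\dots,u_m)$ and apply $bQ_\gamma$. Replace the second coordinate by a real constant $t$, apply $bQ_0$ and then $bQ_{-\gamma}$, and delete the second coordinate. The result is
$$b^3\bigl(\gamma(s^2-t^2),u_2,\dots,u_m\bigr).$$
For $q(u)=u^2$ take $s=u_1$ and $t=0$. For affine $q$ take $s=1+\eta q(u_1)/2$ and $t=1$, divide the first coordinate by $\eta$, and let $\eta\to0$. In both cases we find that
$$\Theta_q(u)=\omega\bigl(u_2,\dots,u_m,\gamma q(u_1)\bigr)$$
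is approximable for $\omega=b^3$, and hence also for $\omega=b^3\beta$.

Put $z=\omega^m\gamma$ and $\Lambda=\operatorname{diag}(1,\omega,\dots,\omega^{m-1})$. Then
$$\Lambda\Theta_q(\Lambda^{-1}u)=(u_2,\dots,u_m,zq(u_1)),$$
and the $m$th iterate of this map applies $zq$ to every coordinate. Scalar multiplications commute with $\Lambda$. Hence multiplication by $z$ is approximable, and so is multiplication by $1/z$, by Lemma 5. It remains to compose the multiplications by $b^{3m}\gamma$, $(b^{3m}\beta^m\gamma)^{-1}$ and $\beta^{m-1}$. ∎

A *shear* is a map $y\mapsto y+\varphi(\ell(y))v$, where $\varphi\in C(\mathbb R)$, the linear form $\ell$ and the vector $v$ are fixed, and $\ell(v)=0$.

**Lemma 7.** *Let $k\ge2$. Let $\mathcal G$ be a set of maps of $\mathbb R^k$ that is closed under compositions and limits and contains the fixed invertible affine maps. Suppose that $H=\{h:Q_h\in\mathcal G\}$ contains a unit. Then $H$ is a closed subalgebra of $C(P)$ containing $1$. Moreover, $\mathcal G$ contains $y\mapsto y+h\varphi(\ell(y))v$ for all $h\in H$ and all $\varphi,\ell,v$ as above.*

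**Proof.** Let $H_n$ be the set of $h$ for which $y\mapsto y+hy_2^ne_1$ belongs to $\mathcal G$. Composing such maps and rescaling the first coordinate shows that $H_n$ is a closed linear space. If $n\ge1$ and $h\in H_n$, then by using translations we can add $h((y_2+\eta)^n-y_2^n)/(n\eta)$ to $y_1$. Letting $\eta\to0$ gives $H_n\subset H_{n-1}$.

For $g\in H_n$ and $h\in H_1$, perform successively
$$y_1\leftarrow y_1+gy_2^n/\eta,\qquad y_2\leftarrow y_2-\eta^2hy_1/n,\qquad y_1\leftarrow y_1-gy_2^n/\eta.$$
The second coordinate becomes $y_2-\eta ghy_2^n/n+O(\eta^2)$, and the first becomes $y_1+g^2hy_2^{2n-1}+O(\eta)$. Thus
$$g^2h\in H_{2n-1}.\tag{3}$$

Since $1\in H_1$ and $H_3\subset H_2=H$, the space $H$ is closed under squaring, so it is an algebra. If $g\in H$ is a unit, then $1$ is a limit of functions $gp(g)$ with $p$ a polynomial, so $1\in H$. Taking $g=1$ in (3), we see that $H\subset H_n$ implies $H\subset H_{2n-1}$. Hence $H\subset H_n$ for all $n$. The last assertion follows by approximating $\varphi$ by polynomials and changing coordinates linearly. ∎

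The next lemma rests on the known method of splitting volume-preserving flows into shears, see [1,9].

**Lemma 8.** *Let $k>d$, and let $E$ be a smooth embedding of the closed unit ball $K\subset\mathbb R^d$ in $\mathbb R^k$. Then $E$ is a uniform limit of functions $x\mapsto\Phi(x,0)$, where $\Phi$ is a composition of shears and a fixed invertible affine map.*

**Proof.** The normal bundle of $E$ is trivial. Hence $E$ extends to a diffeomorphism from a neighbourhood of $K\times\{0\}$ onto an open set, with Jacobian determinant $\Delta>0$. Near $K\times\{0\}$, the map
$$y\mapsto\Bigl(y_1,\dots,y_{k-1},\int_0^{y_k}\Delta(y_1,\dots,y_{k-1},s)\,ds\Bigr)$$
is a diffeomorphism with the same determinant, and it is the identity on $K\times\{0\}$. Composing with its inverse, we get a volume-preserving embedding $V$ of a convex open neighbourhood $U$ of $K\times\{0\}$ with $V(x,0)=E(x)$.

The maps $V_t(y)=V(0)+(V(ty)-V(0))/t$ form a smooth family of volume-preserving embeddings of $U$ for $0\le t\le1$, with $V_0$ affine and $V_1=V$. The vector field $(DV_t)^{-1}\partial_tV_t$ is divergence free, so it corresponds to a closed $(k-1)$-form. By the Poincaré lemma this form has a primitive that is smooth in $(t,y)$. Multiply the primitive by a smooth function with compact support in $U$ that equals one near $K\times\{0\}$. Push the resulting divergence-free field forward by $V_t$ and extend it by zero. This gives a smooth, compactly supported, divergence-free field $X_t$ on $\mathbb R^k$ that has the curves $t\mapsto V_t(x,0)$, $x\in K$, as integral curves.

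Extend $X_t$ periodically from a large cube containing its support and these curves. Its Fourier series converges uniformly in $(t,y)$, so by Gronwall's inequality we may replace it by a partial sum. Each term has the form $\cos(\xi\cdot y)v(t)$ or $\sin(\xi\cdot y)v(t)$ with $\xi\cdot v(t)=0$. Euler's method, with the terms applied one after another in each time step, converges uniformly to the flow of this finite sum. Each of its substeps is a shear. ∎

We can now prove Theorem 2. Its last assertion follows from the lower bound in [5] quoted above, by taking all $\sigma_i$ equal to the increasing function. Let $k\ge w(d,d')$, so that $k>d$. By changing thresholds and scaling we may assume that $\sigma(0)=0$ on $\Sigma$ and that $R=1$. Put
$$D=\operatorname{diag}(\sigma_1'(0),\dots,\sigma_k'(0)),\qquad b=\det D,\qquad\gamma=\sigma_1''(0)/\sigma_1'(0).$$

Since $\boldsymbol\sigma(\eta y)/\eta\to Dy$, the map $D$ is approximable. So is $bD^{-1}$, which is the product of the conjugates of $D$ by the $k-1$ nontrivial cyclic shifts. Hence $bQ_0$ is approximable.

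Let $\alpha\ne0$. On a given bounded set and for a given small $\eta$, one hidden layer approximates
$$\Bigl(\sigma_1\bigl(\eta y_2+\tfrac{\eta^2}{2\alpha}y_1\bigr),\ \sigma_2'(0)y_2,\dots,\sigma_k'(0)y_k\Bigr)$$
arbitrarily well. Applying $bD^{-1}$ to this vector gives
$$b\Bigl(\eta y_2+\tfrac{\eta^2}{2\alpha}(y_1+\alpha\gamma y_2^2)+o(\eta^2),\ y_2,\dots,y_k\Bigr),$$
where the remainder is uniform because $\Sigma$ is compact. Subtract $\eta$ times the second coordinate from the first, multiply the first by $2\alpha/\eta^2$, and let $\eta\to0$. This shows that $bQ_{\alpha\gamma}$ is approximable. As $k\ge d+1$, Lemma 6 gives that
$$x\mapsto b^{-n}x\ \text{ is approximable on }\mathbb R^d\text{ for every }n\ge0.\tag{4}$$

We shall use (4) to cancel in advance the factors produced by the rest of the network. Let $\mathcal G$ consist of the maps $\Phi$ of $\mathbb R^k$ which, for every integer $m\ge0$, are limits of maps
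$$y\mapsto b^m\Psi(b^{-n}y),\qquad\Psi\text{ approximable},\quad n\ge0.\tag{5}$$
This set is closed under limits and contains the fixed linear maps. It is also closed under compositions. To treat $\Phi_2\circ\Phi_1$, first choose $\Psi_2,n_2$ for $\Phi_2$ and $m$ on a sufficiently large ball. Then choose $\Psi_1,n_1$ for $\Phi_1$, with $n_2$ in place of $m$. The composition of the two maps (5) is $b^m\Psi_2(\Psi_1(b^{-n_1}y))$, which is again of the form (5).

Now take for $\Psi$ the map (1) or (2) with $z=b$ and $j$ steps, and let $n=m+j$. Writing $\tilde p(t)=t^{j-1}p(1/t)$, we find that (5) becomes, respectively,
$$y\mapsto y+b^{m+1}\tilde p(b)v\qquad\text{or}\qquad Q_{\gamma b^{-m-1}\tilde p(1/b)}.$$
Since $j$ is arbitrary, $\tilde p$ can be any polynomial. Thus $\mathcal G$ contains the fixed translations and $Q_\gamma$. By Lemma 7 it contains all shears.

By the definition of $w(d,d')$ and Lemma 8, there is $\Phi\in\mathcal G$ with $|\pi\Phi(x,0)-f(x)|\le\varepsilon/3$ for $|x|\le1$. Taking $m=0$ in (5), we find an approximable $\Psi$ and an $n$ such that
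$$|\pi\Psi(b^{-n}x,0)-f(x)|\le2\varepsilon/3,\qquad|x|\le1.$$
By (4), the map $x\mapsto\pi\Psi(b^{-n}x,0)$ is approximable. This proves the theorem. ∎

## 3. Proof of Theorem 3

Let $P=\Sigma$, $k=d+d'$ and $\tau_*=0$, and put
$$a=\sigma(0),\qquad b=\sigma'(0),\qquad\gamma=\sigma''(0)/b.$$
The layers will now produce large unknown additive terms. We collect these in the first coordinate, and we perform the division at the end of the network.

Call a map $\Phi$ of $\mathbb R^k$ *approximable modulo $e_1$* if for all $R,\varepsilon>0$ there are a network $N$ of width $k$ and $J\in C(\Sigma)$ such that
$$|N(y)-\Phi(y)-Je_1|\le\varepsilon,\qquad|y|\le R.$$
We use this notion only for maps satisfying $\Phi(y+se_1)=\Phi(y)+zse_1$ for some unit $z$. Among such maps it is preserved by composition: choose the inner network first, and then choose the outer one on a ball containing the values of the inner one.

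Choose $r>0$ so that $[-r,r]\subset I$ and no $\sigma''$ vanishes on $[-r,r]$. Then choose $\lambda>0$ with $\lambda|a|<r$ on $\Sigma$. Let $B$ be the set of finite products, including $1$, of the units
$$\sigma'(t)\quad(t\in I),\qquad\lambda b\,\sigma'(\lambda a).$$
These units determine $\sigma'$ on $I$. They then determine $a$, because $\sigma'$ is injective on $[-r,r]$. By the Stone–Weierstrass theorem, the span of $B$ is dense in $C(\Sigma)$.

Each listed unit is $\phi'(0)$, where $\phi(s)=\sigma(t+s)$ or $\phi(s)=\sigma(\lambda\sigma(s))$. Applying $s\mapsto\phi(\eta s)/\eta$ to every coordinate gives
$$\phi'(0)y+\eta^{-1}\phi(0)(1,\dots,1)+o(1).$$
Conjugating by a fixed linear isomorphism, we can replace $(1,\dots,1)$ by $e_1$. Hence $y\mapsto zy$ is approximable modulo $e_1$ for all $z\in B$. Keeping only the last $d'$ coordinates, we see that $u\mapsto zu$ is approximable on $\mathbb R^{d'}$.

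For $\alpha\ne0$ consider the layer
$$p_1=\sigma(\eta^2y_1/\alpha-\eta y_2),\qquad p_i=\sigma(\eta y_i)\quad(i\ge2).$$
By Taylor's formula,
$$\begin{aligned}
\alpha(p_1+p_2)/\eta^2&=b(y_1+\alpha\gamma y_2^2)+2\alpha a/\eta^2+o(1),\\
\bigl(p_i-\tfrac12(p_1+p_2)\bigr)/\eta&=by_i+o(1)\qquad(i\ge2).
\end{aligned}$$
Thus $bQ_{\alpha\gamma}$ is approximable modulo $e_1$.

If this layer is used on $\mathbb R^{d'+1}$, the term $2\alpha a/\eta^2$ can be removed. When $\Sigma$ is normalized, a threshold removes it. When $d\ge2$, there is room for one more node, with output $\sigma(0)=a$. Lemma 6 therefore shows that
$$u\mapsto u/\beta\ \text{ is approximable on }\mathbb R^{d'}\text{ for every }\beta\in B.\tag{6}$$

Next we move an arbitrary additive term into the first coordinate.

**Lemma 9.** *For all $\beta\in B$, $g\in C(\Sigma;\mathbb R^k)$ and $R,\varepsilon>0$ there are a network $N$ of width $k$, $\beta'\in B$ and $J\in C(\Sigma)$ such that*
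$$|N(\beta y+g)-\beta'y-Je_1|\le\varepsilon|\beta'|,\qquad|y|\le R.$$

**Proof.** Approximate $g/\beta$ within $\varepsilon/4$ by a finite sum $\sum_i\zeta_iv_i$ with $\zeta_i\in B$ and $v_i\in\mathbb R^k$. The map (1) with $z=\beta\zeta_1$ and $v=v_1$ is approximable modulo $e_1$. It sends $\beta y$ to
$$z^n\beta\bigl(y+\beta^{-1}p(1/z)v_1\bigr),$$
and $p$ can be chosen so that $\beta^{-1}p(1/z)$ is arbitrarily close to $-\zeta_1$. Repeat this for $\zeta_2v_2$, with $z^n\beta\in B$ in place of $\beta$, and so on.

The composition sends $\beta y+g$ to $\beta'(y+\rho)$, where $\beta'\in B$ and $|\rho|\le\varepsilon/2$. Approximate it modulo $e_1$, on a sufficiently large ball, with error at most $\frac\varepsilon2\min|\beta'|$. ∎

Let $\mathcal G$ now consist of the maps $\Phi$ with the following property. For all $\beta\in B$, $g\in C(\Sigma;\mathbb R^k)$ and $R,\varepsilon>0$ there are a network $N$ of width $k$, $\beta'\in B$ and $g'\in C(\Sigma;\mathbb R^k)$ such that
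$$|N(\beta y+g)-\beta'\Phi(y)-g'|\le\varepsilon|\beta'|,\qquad|y|\le R.\tag{7}$$
This set is closed under limits. It is closed under compositions, since the pair $(\beta',g')$ obtained for the inner map can be used as $(\beta,g)$ for the outer one. It contains the fixed linear maps, and it contains the translations, which only change $g'$. For $z\in B$ it contains $y\mapsto zy$, with $\beta'=\beta$. It also contains $y\mapsto y/z$, with $N$ the identity and $\beta'=\beta z$.

We claim that $Q_{\gamma/b}\in\mathcal G$. By Lemma 9, a network sends $\beta y+g$ to $\beta_1\tilde y+Je_1$, where $\beta_1\in B$ and $\tilde y$ is as close to $y$ as we wish. Put $z=b\beta_1$. The maps $zQ_{\alpha\gamma}$ are approximable modulo $e_1$, and hence so is (2). The latter sends $\beta_1\tilde y+Je_1$ to
$$z^n\beta_1\,Q_{(\gamma/b)zp(z)}(\tilde y)+z^nJe_1.$$
Choosing $zp(z)$ close to $1$, and then approximating (2) accurately enough, proves the claim.

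Lemma 7 now applies, and in particular $Q_1\in\mathcal G$. Since $Q_z(y)=Q_1(zy)/z$, the closed algebra $H$ contains $B$, so $H=C(\Sigma)$. Powers of linear forms span the polynomials. Hence $F$ is a limit of finite sums of terms $h(\sigma)\ell(x)^nv$ with $v\in\mathbb R^{d'}$. By Lemma 7, $\mathcal G$ therefore contains
$$(x,u)\mapsto(x,u+F(x,\sigma)).$$

Apply (7) to this map with $\beta=1$, $g=0$ and input $(x,0)$. Then apply Lemma 9 and keep the last $d'$ coordinates. We obtain a network whose output, for $|x|\le R$, is $\beta\tilde F$, where $\beta\in B$ and $|\tilde F-F|\le\varepsilon/2$. By (6), further layers divide this output by $\beta$ with error at most $\varepsilon/2$. ∎

## 4. Proof of Theorem 4

We use the perturbation to injective maps from [6], followed by an antipodal argument. A different antipodal argument is used for a single node function in [2].

Suppose that the error is less than one. By adding unused nodes we may assume that the width is $k=d+d'-1\ge\max\{d,d'\}$. There must be a hidden layer, since an output independent of $A$ cannot be at distance less than one from both $Ax$ and $-Ax$ when $|Ax|=1$.

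After a small perturbation, all weight matrices have full rank and the error is still less than one. Complete the last matrix to an invertible $k\times k$ matrix. Then $N(x;\sigma_A)=\pi E(x,A)$, where $E$ takes values in $\mathbb R^k$, is continuous, and is injective in $x$ for each $A$.

On the set $S=\{(x,u)\in\mathbb R^d\times\mathbb R^{d'}:\max\{|x|,|u|\}=1\}$ define
$$G(x,u)=E(x,ux^{\mathsf T})-E(-x,ux^{\mathsf T})+2(1-|x|^2)(0,u)\in\mathbb R^k.$$
The set $S$ is the unit sphere of a norm on $\mathbb R^{k+1}$, and $G$ is continuous and odd. By the Borsuk–Ulam theorem, $G$ has a zero $(x,u)$.

Since $ux^{\mathsf T}x=|x|^2u$, the error bound gives $|\pi G(x,u)-2u|<2$. At the zero we thus have $|u|<1$, and therefore $|x|=1$. But then $E(x,ux^{\mathsf T})=E(-x,ux^{\mathsf T})$, which contradicts injectivity. ∎
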